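# A Short Proof of Efficiency for the Neural-Network Estimator of Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen [2026, Theorem 4.3] states that the *Neural-Network Efficient Estimator* (NNES) is $\sqrt n$-consistent and semiparametrically efficient. We show by counterexample that the printed hypotheses do not imply this, and we give a short proof of the full conclusion under corrected ones. With bounded state and transition densities, (i) value-function accuracy $o(n^{-1/4})$ suffices for the likelihood in that paper's orthogonality result, and (ii) accuracy $o(n^{-1/2})$ suffices, and is sharp, for the likelihood that its algorithm maximizes. In both cases the initial choice probabilities need only the original rate $o_p(n^{-1/4})$. The proof rests on one observation: the value function meets the sampling noise through a single inner product. A variance calculation then replaces all empirical-process arguments, and no bound on the size of the network is needed.

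## 1 Introduction

Maximum likelihood estimation of a dynamic discrete choice model requires solving a Bellman equation at every trial parameter [Rust, 1987]. Hotz and Miller [1993] avoid this by starting from estimated conditional choice probabilities (CCPs). Aguirregabiria and Mira [2002] show that a pseudo-likelihood built on such estimates loses no efficiency, because policy iteration has zero Jacobian at its fixed point. Nguyen [2026] carries this scheme to continuous states. The resulting estimator, NNES, fits the value function with a neural network by penalized likelihood, in the manner of Luo and Sang [2022].

The main result of Nguyen [2026] is Theorem N4.3, where the prefix N marks that paper's numbering. It asserts that NNES is efficient after any fixed number of iterations. Its proof uses a local Donsker lemma, a rate recursion, a Neyman orthogonality result, and an eight-step analysis of the first-order condition. We know of no other proof.

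**The theorem is false as printed, so we prove a corrected statement.** Three gaps are responsible.

- Proposition N4 concerns a likelihood that applies one exact policy-iteration step to the fitted CCPs. Algorithm N1 maximizes a likelihood without that step.
- Assumption N10 allows a quadrature error of $o(n^{-\delta})$ with $\delta<1/2$, while the proof uses $o(n^{-1/2})$.
- The proof treats the $L_2$ norms under Lebesgue measure and under the state distribution as interchangeable.

Section 5 turns each gap into a counterexample.

### 1.1 Contributions

1. **A short proof.** Theorem 4.3 below gives the whole conclusion of Theorem N4.3, for nonlinear utilities, any fixed number of iterations, and both likelihoods. Apart from textbook facts about a parametric likelihood, its only probabilistic input is one variance. We never differentiate the fitted network.

2. **Fewer restrictions on the learners.** We use no entropy bound, parameter count, uniform bound on the networks, or sample splitting. The penalty weight may diverge at any rate.

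3. **Corrected hypotheses.** We add bounded densities and adjust the conditions on numerical accuracy. Section 4.1 lists every change.

### 1.2 Outline

Sections 2 and 3 define the model and the estimator. Section 4 states the asymptotic results, and Section 5 gives the counterexamples. The proof of the theorem is in Appendices A and B. Appendix C verifies the counterexamples.

## 2 Model and Notation

**Environment.** The state space $\mathcal X\subset\mathbb R^d$ is compact, with normalized Lebesgue measure $\mu$. The action set is finite, and utility is $u_a(x;\theta)$ plus an i.i.d. type-I extreme-value shock. The discount factor $\beta\in(0,1)$ and the transition density $f(x'\mid x,a)$ with respect to $\mu$ are known.

Value functions are bounded and measurable. We write $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_\infty$ for the $L_1(\mu)$, $L_2(\mu)$ and supremum norms. The inner product $\langle\cdot,\cdot\rangle$ and the distance $\operatorname{dist}$ are those of $L_2(\mu)$. Constants $c,C>0$ depend only on the model. Throughout,
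$$t:=|\theta-\theta_0|.$$

**Operators.** For a policy $P$, write $P_a=P(a\mid\cdot)$ and define
$$F_aV(x)=\int V(x')f(x'\mid x,a)\,\mu(dx'),\qquad T_PV=\sum_aP_aF_aV.$$
The Bellman, improvement and evaluation operators are
$$B_\theta V=\log\sum_ae^{u_a+\beta F_aV},\qquad \Lambda_\theta[V]_a=e^{u_a+\beta F_aV-B_\theta V},$$
$$\varphi_\theta[P,V]=\sum_aP_a\,(u_a+\beta F_aV-\log P_a).$$
Both $B_\theta$ and $\varphi_\theta[P,\cdot]$ are contractions in the supremum norm. Call their fixed points $V_\theta$ and $V_{\theta,P}$. The model's CCPs are $P_\theta=\Lambda_\theta[V_\theta]$, with $P^*=P_{\theta_0}$. The policy-iteration map is $\Psi_\theta(P)=\Lambda_\theta[V_{\theta,P}]$.

Let $\mathrm{KL}(P\|Q)=\sum_aP_a\log(P_a/Q_a)$, a function of the state. The definitions give
$$\varphi_\theta[P,V]=B_\theta V-\mathrm{KL}(P\|\Lambda_\theta[V]),\tag{1}$$
$$V-\varphi_\theta[P,V]=(I-\beta T_P)(V-V_{\theta,P}).\tag{2}$$

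**Likelihood.** Set
$$\ell_n(\theta,V)=\frac1n\sum_{i=1}^n\log\Lambda_\theta[V](A_i\mid X_i),\qquad L_n(\theta)=\ell_n(\theta,V_\theta).$$
The score is $s=\partial_\theta\log P_\theta(A\mid X)|_{\theta_0}$, its sample mean is $S_n$, and $\mathcal I=\mathbb E[ss']$.

### 2.1 Primitive Assumptions and Zero-Jacobian Property

**Assumption 1** (Regular parametric model). *The pairs $(X_i,A_i)$ are i.i.d. with CCPs $P^*$. The set $\Theta$ is compact, with $\theta_0$ in its interior. Utility and its first two $\theta$-derivatives are jointly continuous for $x\in\mathcal X$ and $\theta$ in a neighborhood of $\Theta$. The matrix $\mathcal I$ is nonsingular, and $P_\theta=P^*$ almost surely only if $\theta=\theta_0$.*

The map $(\theta,V)\mapsto V-B_\theta V$ is $C^2$, and its $V$-derivative $I-\beta T_{\Lambda_\theta[V]}$ is invertible. By the implicit function theorem, $\theta\mapsto\log P_\theta$ is $C^2$ in the supremum norm. Hence $P_\theta\ge c$ and $\|\log P_\theta-\log P^*\|_\infty\le Ct$. Taylor's theorem, the law of large numbers and the information equality give, along any random sequence $\theta\to_p\theta_0$,
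$$L_n(\theta)=L_n(\theta_0)+(\theta-\theta_0)'S_n-\tfrac12(\theta-\theta_0)'\mathcal I(\theta-\theta_0)+o_p(t^2).\tag{3}$$

**Assumption 2** (Bounded densities). *For some $K<\infty$, we have $f\le K$, and the $\mu$-density of $X$ lies in $[1/K,K]$.*

The second condition lets us state all rates in $L_2(\mu)$. The first gives $\|F_ah\|_\infty\le K\|h\|_1$, and so $\|T_P^jh\|_\infty\le K\|h\|_1$ for $j\ge1$. Summing the Neumann series,
$$\|(I-\beta T_P)^{\pm1}h-h\|_\infty\le C\|h\|_1\quad\text{for every policy }P.\tag{4}$$
In particular, $I-\beta T_P$ and its inverse are bounded in $L_2$, uniformly in $P$. Since log-sum-exp is 1-Lipschitz in the maximum norm, we also have
$$\|\log\Lambda_\theta[V]-\log\Lambda_\theta[V']\|_\infty\le C\|V-V'\|_1,\tag{5}$$
and the same bound holds without the logarithms.

**Lemma 2.1** (Zero Jacobian, with remainder). *Let Assumptions 1–2 hold.*

*(i) For a policy $P$, put $\eta=\|P-P^*\|_2$ and $h=\mathrm{KL}(P\|P^*)$. Then*
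$$\|h\|_1\le C\eta^2,\qquad\|h\|_2\le C\eta,\qquad\|V_{\theta,P}-V_\theta+h\|_2\le C(\eta^2+t^2).$$

*(ii) For every $V$, $\ \|V_{\theta,\Lambda_\theta[V]}-V_\theta\|_\infty\le C\|V-V_\theta\|_1^2$.*

The next lemma is used only for consistency.

**Lemma 2.2** (Continuity and identification). *Let Assumptions 1–2 hold.*

*(i) $\|V_{\theta,P}-V_{\theta',P'}\|_2\le C(|\theta-\theta'|+\|P-P'\|_2^{1/2})$.*

*(ii) If $\Psi_\theta^j(P^*)=P^*$ almost everywhere for some $j\ge1$, then $\theta=\theta_0$.*

*Proof.* See Appendices A.1 and A.2. □

### 2.2 Comparison with Earlier Work

Lemma 2.1 quantifies the zero-Jacobian property of Aguirregabiria and Mira [2002]. The Kullback–Leibler identities behind both lemmas are known in entropy-regularized reinforcement learning [Mei et al., 2020; Cen et al., 2022; O'Donoghue, 2022]. Srisuma and Linton [2012] treat continuous-state policy evaluation as an integral equation. Bounded state and transition densities are also assumed by van der Laan et al. [2025].

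The closest argument is in Luo and Sang [2022], who show that their penalized estimator nearly maximizes the exact likelihood. That version of their paper treats a finite-dimensional equilibrium and requires the penalty weight to grow faster than $n^2$. Ackerberg et al. [2009] show that error in a computed model passes to the estimates at no more than its own order, which anticipates the rate in our plug-in case. Our last step, comparing a criterion with a quadratic, follows Pollard [1985] and Sherman [1993].

Our simplification comes from Lemma 4.1, which moves the transition operator from the value function onto the data. Oğuz and Bray [2026] use a related transposition to speed up computation. Bounding the result by Cauchy–Schwarz is a standard device for kernel classes [Bartlett and Mendelson, 2002]. What we add is that this one bound controls both optimization steps of NNES.

## 3 The Estimator

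**Network class.** Let $\mathcal S_n$ be any nonempty class of bounded functions, such as the anchored ReLU networks of Nguyen [2026].

**Penalty.** At iteration $k$, let $\rho_n(\theta,V)$ be the average of $(R_\theta V)^2$ over a grid. Nguyen [2026] uses two residuals $R_\theta$, and we cover both. Each vanishes at a target $U_\theta$.

| Penalty | Residual $R_\theta V$ | Target $U_\theta$ | Used in |
|---|---|---|---|
| Bellman | $V-B_\theta V$ | $V_\theta$ | equation (N10) |
| Frozen | $V-\varphi_\theta[P^{k-1},V]$ | $V_{\theta,P^{k-1}}$ | proof of Proposition N2 |

**Algorithm.** Start from a CCP estimate $P^0$. For $k=1,2,\dots$, compute
$$\hat V_\theta\in\arg\min_{V\in\mathcal S_n}\{-\ell_n(\theta,V)+\omega_n\rho_n(\theta,V)\},$$
$$\theta^k\in\arg\max_{\theta\in\Theta}\ell_n(\theta,W_\theta),\qquad P^k=\Lambda_{\theta^k}[\hat V_{\theta^k}].$$
There are two choices of $W_\theta$.

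- **(a) Policy-step likelihood:** $W_\theta=V_{\theta,\Lambda_\theta[\hat V_\theta]}$. The likelihood then uses the CCPs $\Psi_\theta(\Lambda_\theta[\hat V_\theta])$, as in Proposition N4.
- **(b) Plug-in likelihood:** $W_\theta=\hat V_\theta$, as in Algorithm N1.

Version (a) requires an exact policy evaluation, which version (b) avoids. As in Nguyen [2026], optimizers are taken to exist and to be measurable. They need not be unique.

## 4 Asymptotic Theory

### 4.1 Assumptions and Regularity Conditions

**Assumption 3** (Initial CCPs and penalty weight). *$\|P^0-P^*\|_2=o_p(n^{-1/4})$ and $\omega_n\to\infty$.*

Define the approximation and quadrature errors
$$d_n(\theta)=\operatorname{dist}(U_\theta,\mathcal S_n),\qquad q_n=\sup_{\theta\in\Theta,\,V\in\mathcal S_n}\big|\rho_n(\theta,V)-\|R_\theta V\|_2^2\big|.$$

**Assumption 4** (Numerical accuracy). *At each iteration, the condition for the chosen likelihood holds.*

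*(a) Policy-step: $\sup_\theta\operatorname{dist}(V_\theta,\mathcal S_n)=o(n^{-1/4})$ and $q_n=o_p(n^{-1/2})$. With the frozen penalty, also $\sup_\theta\operatorname{dist}(V_{\theta,P^*},\mathcal S_n)\to0$.*

*(b) Plug-in: $\sup_\theta d_n(\theta)=o_p(n^{-1/2})$ and $q_n=o_p(n^{-1})$.*

**Relation to the printed hypotheses.**

- Assumption 1 collects the parametric conditions that the original proof states or uses.
- Assumption 2 is an addition. It holds when $f$ is continuous and $X$ has a continuous positive density.
- Assumption 3 is weaker than Assumptions N8 and N9.
- In Assumption 4(a), the first condition follows from Assumption N5. The second is stronger than Assumption N10, but it is the rate the original proof uses. The third is an addition that involves no rate.
- Assumption 4(b) is more demanding than the printed accuracy conditions.
- Assumptions N3, N6 and N7 and the moment conditions of Proposition N4 are not imposed.

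**Achievability.** Assumption 4 concerns the size of the network and the grid, and costs no additional data. Suppose the targets lie in a bounded subset of the Sobolev space $W^{p,\infty}([0,1]^d)$. Yarotsky [2017, Theorem 1] attains uniform error $\varepsilon$ with $O(\varepsilon^{-d/p}\log(1/\varepsilon))$ nonzero ReLU weights. The approximation rate in (b) therefore takes $n^{d/(2p)}$ weights, up to logarithms. This is within the budget of Assumption N7 whenever $p>d$, the case for which Nguyen [2026] verifies that assumption.

### 4.2 Linearization of the Likelihood

Define the random function
$$Z_n(x')=\frac\beta n\sum_{i=1}^n\Big\{f(x'\mid X_i,A_i)-\sum_aP^*(a\mid X_i)f(x'\mid X_i,a)\Big\}.$$

**Lemma 4.1** (Linearization). *Under Assumptions 1–2, $\mathbb E\|Z_n\|_2^2\le K^2/n$. For every sample, every $\theta\in\Theta$ and every bounded function $e$,*
$$\big|\ell_n(\theta,V_\theta+e)-L_n(\theta)-\langle Z_n,e\rangle\big|\le C\|e\|_1\,(t+\|e\|_1).$$

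*Proof.* See Appendix A.3. □

The inequality is deterministic, so $e$ may depend on the data in any way. This is why the complexity of the network plays no role.

### 4.3 Convergence of the Value Function

**Proposition 4.2** (Inner step). *Let Assumptions 1–2 hold, and put $\eta=\|P^{k-1}-P^*\|_2$. Once $\omega_n$ exceeds a constant, for every sample and every $\theta\in\Theta$,*
$$\|\hat V_\theta-U_\theta\|_2\le C\Big\{d_n(\theta)+\sqrt{q_n}+\frac{\|Z_n\|_2+\eta^2+t}{\sqrt{\omega_n}}\Big\}.$$

*Proof.* See Appendix A.4. □

### 4.4 Root-n Consistency and Semiparametric Efficiency

**Theorem 4.3.** *Let Assumptions 1–4 hold, with either penalty and either likelihood. For every fixed $k\ge1$,*
$$\sqrt n(\theta^k-\theta_0)=\mathcal I^{-1}\sqrt n\,S_n+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,\mathcal I^{-1}).$$
*The estimator is semiparametrically efficient in the model that leaves the distribution of $X$ unspecified.*

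*Proof.* See Appendix B. □

## 5 Counterexamples to the Printed Statement

**Design.** Take $\mathcal X=[0,1]$, actions $\{0,1\}$, $\Theta=[-1,1]$ and $\theta_0=0$. With $\sigma$ the logistic function, let
$$u_1=\log\sigma(\theta x),\qquad u_0=\log\sigma(-\theta x),$$
$$f(x'\mid x,a)=g(x')\{1+(2a-1)z(x)(x'-\tfrac12)\}.$$
Here $g$ is a density symmetric about $1/2$, and $z(x)$ is either $1$ or $x$. Then $V_\theta=0$ and $P^*=1/2$. The state $X$ is drawn from the stationary density, which is $g$.

Use $P^0=P^*$, $\omega_n=n^{1/3}$, the anchor $x_0=0$, and the grid $\{1/M,2/M,\dots,1\}$. For $0<w\le1/2$, let $H_w$ be the symmetric tent of height one on $[1-w,1]$ minus its mirror image on $[0,w]$. It is an anchored ReLU network with at most six hidden units.

**Proposition 5.1.** *Each design below satisfies Assumptions N1–N10 with $\delta=1/3$, the moment conditions of Proposition N4, and our Assumption 1. The conclusions hold for either penalty and every fixed $k\ge1$.*

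*(i) Approximation error. Let $g=1$, $z(x)=x$, $M=n^2$ and $\mathcal S_n=\{c_nH_{1/2}\}$, where $0<c_n\le n^{-1/3}$. With probability tending to one, the plug-in estimator equals the maximum likelihood estimator minus $\beta c_n/4$.*

*(ii) Quadrature error. Let $g=1$, $z=1$, $M=\lceil n^{2/5}\rceil$ and $\mathcal S_n=\{\lambda H_{1/M}:|\lambda|\le1\}$. The plug-in estimator satisfies $\sqrt n\,\theta^k\to_d\mathcal N(0,48)$, whereas $\mathcal I^{-1}=12$.*

*(iii) Unbounded density. Let $g$ be the Beta$(\frac14,\frac14)$ density, $z(x)=x$, $M=n^2$ and $\mathcal S_n=\{n^{-1/3}H_{1/2},\,H_{n^{-4/5}}\}$. Then $\sqrt n\,|\theta^k|\to_p\infty$ under both likelihoods.*

*Proof.* See Appendix C. □

**Discussion.** Part (i) with $c_n=n^{-1/3}$ refutes Theorem N4.3. With $c_n=n^{-1/2}$, it shows that the approximation rate in Assumption 4(b) is sharp.

In part (ii), the sieve contains the true value function. The conclusion persists for every larger class bounded by one, so the failure does not come from using too few networks.

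Part (iii) refutes the printed statement for all four versions in Section 3. It also shows that Assumption 2 cannot simply be deleted from Theorem 4.3.

## 6 Conclusion

With bounded densities, the efficiency of NNES follows from a quadratic bound on the loss from a suboptimal policy and one linearization of the likelihood. Errors in the initial CCPs have a second-order effect. Errors in solving for the value function can have a first-order effect, unless an exact policy step follows.

**Extensions.** We have not shown that the quadrature rates in Assumption 4, or the last condition of Assumption 4(a), are the weakest possible. Estimated transition densities are also left open, as they are in Nguyen [2026].

## References

D. Ackerberg, J. Geweke, and J. Hahn. Comments on "Convergence properties of the likelihood of computed dynamic models." *Econometrica*, 77(6):2009–2017, 2009.

V. Aguirregabiria and P. Mira. Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models. *Econometrica*, 70(4):1519–1543, 2002.

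P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 70(4):2563–2578, 2022.

V. J. Hotz and R. A. Miller. Conditional choice probabilities and the estimation of dynamic models. *Review of Economic Studies*, 60(3):497–529, 1993.

Y. Luo and P. Sang. Penalized sieve estimation of structural models. arXiv:2204.13488, April 2022. Revised in 2025 as "Efficient estimation of structural models via sieves."

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *International Conference on Machine Learning*, 2020.

W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics*, 4:2111–2245, 1994.

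H. Nguyen. Neural networks for efficient estimation of high-dimensional dynamic discrete choice models. Working paper, Georgetown University, January 10, 2026.

B. O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv:2210.12160, 2022.

E. Oğuz and R. L. Bray. Training neural networks embedded in dynamic discrete choice models. arXiv:2604.09736, 2026.

D. Pollard. New ways to prove central limit theorems. *Econometric Theory*, 1(3):295–313, 1985.

J. Rust. Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher. *Econometrica*, 55(5):999–1033, 1987.

R. P. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61(1):123–137, 1993.

S. Srisuma and O. Linton. Semiparametric estimation of Markov decision processes with continuous state space. *Journal of Econometrics*, 166(2):320–341, 2012.

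L. van der Laan, A. Bibaut, and N. Kallus. Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407, 2025.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

## A Appendix

### A.1 Proof of Lemma 2.1

Put $V=V_\theta$ in (1) and (2) to obtain
$$V_\theta-V_{\theta,P}=(I-\beta T_P)^{-1}\mathrm{KL}(P\|P_\theta).\tag{6}$$
Since $\log y\le y-1$ and $P_\theta\ge c$, we have $0\le\mathrm{KL}(P\|P_\theta)\le C|P-P_\theta|^2$ at every state. This gives the two bounds on $h$. Together with (5) and (6), it also gives (ii).

By (4), the right side of (6) is uniformly within $C\|P-P_\theta\|_2^2\le C(\eta^2+t^2)$ of $\mathrm{KL}(P\|P_\theta)$. Finally,
$$\mathrm{KL}(P\|P_\theta)-h=\mathrm{KL}(P^*\|P_\theta)+\sum_a(P_a-P^*_a)\log\frac{P^*_a}{P_{\theta,a}}$$
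has $L_2$ norm at most $C(t^2+\eta t)$. This proves (i). □

### A.2 Proof of Lemma 2.2

(i) The function $V'=V_{\theta',P'}$ is bounded by $C$. By (2),
$$(I-\beta T_P)(V'-V_{\theta,P})=\varphi_{\theta'}[P',V']-\varphi_\theta[P,V'].$$
Because $p\log p$ is $\frac12$-Hölder on $[0,1]$, the right side is pointwise bounded by $C(|\theta-\theta'|+|P-P'|^{1/2})$. Take $L_2$ norms and use (4).

(ii) Let $Q=\Psi_\theta(P)$. By (1), $\varphi_\theta[Q,V_{\theta,P}]-V_{\theta,P}=\mathrm{KL}(P\|Q)$. So (2) gives
$$V_{\theta,Q}-V_{\theta,P}=(I-\beta T_Q)^{-1}\mathrm{KL}(P\|Q)\ge\mathrm{KL}(P\|Q)\ge0.$$
Sum this over the $j$ steps from $P^*$ back to $P^*$. The left sides sum to zero almost everywhere, so $\Psi_\theta(P^*)=P^*$ almost everywhere. By (1), $V_{\theta,P^*}$ then solves the Bellman equation almost everywhere. As $B_\theta$ ignores null sets, $V_{\theta,P^*}=V_\theta$ almost everywhere. Thus $P_\theta=P^*$ almost everywhere, and $\theta=\theta_0$. □

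### A.3 Proof of Lemma 4.1

For each $x'$, the summands of $Z_n(x')$ are i.i.d., centered and bounded by $K$. Integrating the variance over $x'$ gives the first claim.

For $\tau\in[0,1]$,
$$\frac{d}{d\tau}\ell_n(\theta,V_\theta+\tau e)=\frac\beta n\sum_{i,a}\big\{\mathbf 1(A_i=a)-\Lambda_\theta[V_\theta+\tau e](a\mid X_i)\big\}F_ae(X_i).$$
With $P^*$ in place of $\Lambda_\theta[V_\theta+\tau e]$, the right side is exactly $\langle Z_n,e\rangle$. By (5), these two policies differ uniformly by at most $C(t+\|e\|_1)$. Also $\|F_ae\|_\infty\le K\|e\|_1$. Integrate over $\tau$. □

### A.4 Proof of Proposition 4.2

For each $V$ there is a policy $P$ with $R_\theta V=(I-\beta T_P)(V-U_\theta)$. For the frozen penalty, this is (2). For the Bellman penalty, take $P=\int_0^1\Lambda_\theta[V_\theta+\tau(V-V_\theta)]\,d\tau$. Writing $D(V)=\|V-U_\theta\|_2$, we get from (4)
$$cD(V)^2-q_n\le\rho_n(\theta,V)\le CD(V)^2+q_n\qquad(V\in\mathcal S_n).$$

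Put $\zeta=\|Z_n\|_2+\eta^2+t$. Lemma 2.1(i) gives $\|U_\theta-V_\theta\|_1\le C\zeta$. Apply Lemma 4.1 with $e=V-V_\theta$ and with $e=U_\theta-V_\theta$, and subtract:
$$|\ell_n(\theta,V)-\ell_n(\theta,U_\theta)|\le\|Z_n\|_2D(V)+C(D(V)+\zeta)^2\le C(D(V)^2+\zeta^2).$$
The inner objective is no larger at $\hat V_\theta$ than at any $V\in\mathcal S_n$. Therefore
$$(c\omega_n-C)D(\hat V_\theta)^2\le(C\omega_n+C)D(V)^2+2\omega_nq_n+C\zeta^2.$$
Divide by $\omega_n$ and take the infimum over $V$. □

## B Proof of Theorem 4.3

We use induction on $k$, with the hypothesis $\eta=\|P^{k-1}-P^*\|_2=o_p(n^{-1/4})$. For $k=1$, this is Assumption 3. In Steps 1 and 2, all $o_p$ terms are uniform in $\theta$.

**Step 1: Error in the value function.** Lemma 2.1(i) gives $\|U_\theta-V_\theta\|_2\le C(\eta+t)$, so Assumption 4 implies $d_n(\theta)\le o_p(n^{-1/4})+Ct$. Assumption 4 and Lemma 2.2(i) also give $d_n(\theta)=o_p(1)$. Since $\|Z_n\|_2=O_p(n^{-1/2})$, Proposition 4.2 yields
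$$\|\hat V_\theta-U_\theta\|_2=o_p(1),\qquad\|\hat V_\theta-V_\theta\|_2\le o_p(n^{-1/4})+Ct.\tag{7}$$
Moreover, there is a function $h$, not depending on $\theta$, such that
$$\|h\|_1=o_p(n^{-1/2}),\qquad\|W_\theta-V_\theta+h\|_2\le o_p(1)(n^{-1/2}+t)+Ct^2.\tag{8}$$
There are three cases.

- For the policy-step likelihood, take $h=0$ and use (7) and Lemma 2.1(ii).
- For the plug-in likelihood with the Bellman penalty, take $h=0$ and use Proposition 4.2.
- For the plug-in likelihood with the frozen penalty, take $h=\mathrm{KL}(P^{k-1}\|P^*)$ and use Proposition 4.2 and Lemma 2.1(i).

**Step 2: Consistency.** With the Bellman penalty, put $\bar P_\theta=P_\theta$. With the frozen penalty, put $\bar P_\theta=\Psi_\theta(P^*)$ for the plug-in likelihood and $\bar P_\theta=\Psi_\theta^2(P^*)$ for the policy-step likelihood. By (5), (7) and Lemma 2.2(i),
$$\|\log\Lambda_\theta[W_\theta]-\log\bar P_\theta\|_\infty=o_p(1),$$
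and $\log\bar P_\theta$ is bounded and continuous in $\theta$. The uniform law of large numbers on the compact set $\Theta$ then gives
$$\ell_n(\theta,W_\theta)=\mathbb E\log\bar P_\theta(A\mid X)+o_p(1).$$
We have $\bar P_{\theta_0}=P^*$. By Assumption 1, Lemma 2.2(ii) and Jensen's inequality, $\theta_0$ is the unique maximizer of this continuous limit. Hence $\theta^k\to_p\theta_0$ [Newey and McFadden, 1994, Lemma 2.4 and Theorem 2.1].

**Step 3: Comparison with a quadratic.** Let $\theta\to_p\theta_0$ be any random sequence, and put $e=W_\theta-V_\theta$. By (8), both $\|e+h\|_2$ and $\|e\|_1$ are $o_p(n^{-1/2}+t)$. Lemma 4.1 and Cauchy–Schwarz give
$$\ell_n(\theta,W_\theta)=L_n(\theta)-\langle Z_n,h\rangle+o_p(n^{-1}+t^2).$$
Let $\tilde\theta=\theta_0+\mathcal I^{-1}S_n$. It is within $O_p(n^{-1/2})$ of $\theta_0$, so it lies in $\Theta$ with probability tending to one. Completing the square in (3),
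$$\ell_n(\theta,W_\theta)=\kappa_n-\tfrac12(\theta-\tilde\theta)'\mathcal I(\theta-\tilde\theta)+o_p(n^{-1}+|\theta-\tilde\theta|^2),$$
where $\kappa_n$ does not depend on $\theta$. The left side is at least as large at $\theta^k$ as at $\tilde\theta$. Therefore
$$c|\theta^k-\tilde\theta|^2\le o_p(n^{-1}+|\theta^k-\tilde\theta|^2),$$
which forces $\theta^k=\tilde\theta+o_p(n^{-1/2})$. The central limit theorem gives the stated limit.

By (5) and (7),
$$\|P^k-P^*\|_\infty\le C|\theta^k-\theta_0|+o_p(n^{-1/4})=o_p(n^{-1/4}),$$
which closes the induction.

**Step 4: Efficiency.** Scores for the distribution of $X$ are functions of $X$, and $\mathbb E[s\mid X]=0$. So $s$ is the efficient score, and $\mathcal I^{-1}s$ is the efficient influence function. An estimator that is asymptotically linear in the efficient influence function is regular and efficient [van der Vaart, 1998, Lemma 25.23]. □

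## C Proof of Proposition 5.1

Statements about the sample below hold with probability tending to one.

**Reduction to a static logit.** Put $b(V)=2\beta\int(x-\frac12)V(x)g(x)\,dx$. Then
$$\beta F_aV=\beta\!\int Vg+(a-\tfrac12)\,b(V)z,\qquad\Lambda_\theta[V](1\mid x)=\sigma\big(\theta x+b(V)z(x)\big).\tag{9}$$
Let $V=\lambda H_w$ with $|\lambda|\le1$. Then $\int Vg=0$, so
$$B_\theta V=\log\cosh\frac{\theta x+b(V)z}{2}-\log\cosh\frac{\theta x}{2}.$$
By (1), both residuals therefore satisfy
$$\|R_\theta V-V\|_\infty\le C\big(\theta^2+b(V)^2+\|P^{k-1}-P^*\|_\infty^2\big).\tag{10}$$
Extend $P_\theta(1\mid x)=\sigma(\theta x)$ and $L_n(\theta)$ to all real $\theta$. The function $L_n$ is strictly concave with bounded second derivative, and its maximizer is $\theta_{\rm ML}=O_p(n^{-1/2})$. When $z(x)=x$, (9) gives $\ell_n(\theta,V)=L_n(\theta+b(V))$.

**The printed assumptions.** The model is a regular logit with $\mathcal I=\mathbb E[X^2]/4$. Assumptions N1, N2, N4, N8 and N9 hold by construction. As CCP sieve, take the policies $\sigma(\tau x+\tau')$ with $|\tau|,|\tau'|\le2$.

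Both sieves are bounded and depend smoothly on at most two free weights. The operators are smooth, and $|b(V)|\le\|V\|_{L_2(g)}$. This gives N3, N6, N7 and the moment conditions. Each value sieve has an element uniformly within $n^{-1/3}$ of $V_\theta=0$, which gives N5. The squared residuals have uniformly bounded total variation. Their quadrature error is thus $O(1/M)=o(1/\omega_n)$, which gives N10.

**Part (i).** For $g=1$, direct integration gives $b(H_w)=\beta w(1-w)$. The outer criterion is therefore $L_n(\theta+\beta c_n/4)$.

**Part (ii).** By (9), $b(V)$ acts as an intercept. Let $(\check\theta,\check b)=O_p(n^{-1/2})$ be the logit maximum likelihood estimator with a free intercept. Since $b(H_{1/M})\asymp n^{-2/5}$, some multiple $\check V\in\mathcal S_n$ of $H_{1/M}$ has $b(\check V)=\check b$. This function vanishes on the grid.

Suppose inductively that $\|P^{k-1}-P^*\|_\infty=O_p(n^{-1/2})$. Then (10) gives $\rho_n(\check\theta,\check V)=O_p(n^{-2})$. Outer and inner optimality imply
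$$\ell_n(\theta^k,\hat V_{\theta^k})\ge\ell_n(\check\theta,\hat V_{\check\theta})\ge\ell_n(\check\theta,\check V)-\omega_n\rho_n(\check\theta,\check V).$$
So $(\theta^k,b(\hat V_{\theta^k}))$ maximizes the two-parameter logit likelihood up to $o_p(1/n)$. That likelihood is strongly concave on $[-1,1]^2$, so this pair equals $(\check\theta,\check b)+o_p(n^{-1/2})$. This closes the induction. The asymptotic variance of $\check\theta$ is $4/\operatorname{Var}(X)=48$, whereas $4/\mathbb E[X^2]=12$.

**Part (iii).** Write $V'=n^{-1/3}H_{1/2}$, $V''=H_{n^{-4/5}}$ and $b_n=b(V'')$. Since $g(x)\asymp x^{-3/4}$ near zero, $b_n\asymp n^{-1/5}$. For large $n$, we have $0<b(V')\le b_n$. Suppose inductively that $\|P^{k-1}-P^*\|_\infty\le Cb_n$.

For $|\theta|\le2b_n$, (10) gives
$$\omega_n\rho_n(\theta,V')\asymp n^{-1/3},\qquad\omega_n\rho_n(\theta,V'')=O(n^{-7/15}).$$
The two log-likelihoods differ by only $O(b_n^2)=O(n^{-2/5})$. Hence $\hat V_\theta=V''$ on this interval. For the plug-in likelihood, $b(W_\theta)=b_n$ there.

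For the policy-step likelihood, put $Q=P_{\theta+b(\hat V_\theta)}$. Then
$$W_\theta=-\mathrm{KL}(Q\|P_\theta)+\beta T_QW_\theta,$$
so $\|W_\theta\|_\infty\le Cb_n^2$ on all of $\Theta$. Uniformly for $|\theta|\le2b_n$, Taylor's theorem gives $\mathrm{KL}(Q\|P_\theta)=b_n^2x^2/8+o(b_n^2)$. By (9), $\beta T_QW_\theta$ is constant in $x$ up to $o(b_n^2)$. Since $b$ annihilates constants and $b(x^2)=2\beta\operatorname{Var}(X)$,
$$b(W_\theta)=-\tfrac\beta4\operatorname{Var}(X)\,b_n^2\,(1+o(1)).$$

Under either likelihood, $b(W_\theta)$ is continuous for $|\theta|\le2b_n$ and bounded by $b_n$ on $\Theta$. By the intermediate value theorem, the equation $\theta+b(W_\theta)=\theta_{\rm ML}$ has a solution. Every maximizer of the outer criterion $L_n(\theta+b(W_\theta))$ must then solve it, and so satisfies $|\theta|\le2b_n$. Thus $P^k=P_{\theta^k+b_n}$, which closes the induction.

Finally, $|\theta^k-\theta_{\rm ML}|=|b(W_{\theta^k})|$. This has exact order $n^{-1/5}$ for the plug-in likelihood and $n^{-2/5}$ for the policy-step likelihood. Both dominate $n^{-1/2}$. □
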